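# Cubic Convergence of Gaussian Blurring Mean-Shift beyond Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian blurring mean-shift (GBMS) is known to converge cubically on a Gaussian distribution and on each fixed finite dataset. We study general data distributions, other than point masses, in any dimension. (1) We prove an exact cubic law for the covariance whenever the mass beyond radius $R$ is at most $\exp(-R^2/2\sigma^2+O(R))$, where $\sigma$ is the bandwidth. The $O(R)$ term cannot be replaced by any superlinear function. (2) We prove the same law at every bandwidth for distributions with asymptotically Gaussian tails, including finite Gaussian mixtures with isotropic or equal covariances. (3) Under either hypothesis, the rate holds almost surely for i.i.d. samples, uniformly over all large sample sizes: shrinking the standard deviation to $\varepsilon\sigma$ takes $\log_3\log(1/\varepsilon)+O(1)$ iterations. (4) We construct a strongly log-concave density on which GBMS has no order of convergence greater than one.

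---

Let the data be described by a probability measure $\mu$ on $\mathbb R^D$, which may be a population or the empirical measure of a sample. For a bandwidth $\sigma>0$, define the unnormalised density estimate, the posterior and the mean-shift map by

$$p(x)=\int e^{-|x-y|^2/2\sigma^2}\mu(dy),\qquad \pi_x(dy)=\frac{e^{-|x-y|^2/2\sigma^2}\mu(dy)}{p(x)},\qquad f(x)=\int y\,\pi_x(dy).$$

One GBMS iteration replaces $\mu$ by its image under $f$. Starting from $\mu_0=\mu$, this gives measures $\mu_t$ and maps $f_t$. We write $F_t=f_{t-1}\circ\dots\circ f_0$ and $X_t=F_t(X_0)$, where $X_0\sim\mu$. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$. Then $s_t=\|\Sigma_t\|^{1/2}$ is the standard deviation along the principal component.

Blurring goes back to Fukunaga and Hostetler (1975), and Cheng (1995) showed that with the Gaussian kernel a finite dataset collapses to one point. Carreira-Perpiñán (2006) found the rate when $\mu$ is Gaussian. In that case every $f_t$ is affine and $s_{t+1}=s_t^3/(s_t^2+\sigma^2)$, so $s_{t+1}/s_t^3\to\sigma^{-2}$ and the principal component outlasts the others. Yamasaki and Tanaka (2024) proved cubic convergence for a fixed finite dataset and a class of smooth kernels.

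The Gaussian calculation does not apply once the distribution is perturbed. The finite-dataset theorem does not bound the start of the cubic regime uniformly in the sample size $N$. The available global estimate contracts the diameter $d$ by a factor $1-\frac14e^{-d^2/2\sigma^2}$ per iteration. This factor is $1-N^{-\Theta(1)}$ for a Gaussian sample, and it gives nothing for unbounded support.

The difficulty lies in the tail. A remote group of points can attract itself more strongly than the bulk attracts it, and then it hardly moves. We give two conditions that prevent this, and under them we state the cubic law for populations and samples (section 1). We prove it for light tails (section 2) and show that either condition produces light tails after finitely many iterations (section 3). We then show that the tail bound is sharp (section 4) and that strong log-concavity is not sufficient (section 5).

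## 1. Cubic Law for GBMS

The first condition compares the tail with the kernel and requires no regularity.

**(K)** There is $b$ such that $\mu(|x|>R)\le\exp(-R^2/2\sigma^2+bR)$ for all large $R$.

The second does not involve the bandwidth. Below, $B(y,r)$ is the closed ball with centre $y$ and radius $r$.

**(G)** There is a positive definite matrix $S$ such that, with $Q(x)=\frac12x^TS^{-1}x$, every $\eta\in(0,1)$ satisfies

$$\int e^{(1-\eta)Q}\,d\mu<\infty,\qquad \mu\big(B(y,\eta|y|)\big)\ge e^{-(1+\eta)Q(y)}\ \text{ for all large }|y|.$$

Every density of the form $\exp(-Q(x)+o(|x|^2))$ satisfies (G). One example is a compactly supported distribution plus nondegenerate Gaussian noise. Another is a finite Gaussian mixture in which one positive definite covariance dominates the others, as happens on the line and for isotropic or equal covariances.

**Theorem 1.** *Suppose that $\mu$ satisfies (K) or (G) and is not a point mass. Then there are $m\in\mathbb R^D$, $\theta\in(0,1)$ and a nonzero orthogonal projection $P$ such that, as $t\to\infty$,*

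$$\Sigma_t=\sigma^2\theta^{2\cdot3^t}\big(P+o(1)\big),\qquad |m_t-m|=o(s_t).\tag{1}$$

*In particular, $s_{t+1}/s_t^3\to\sigma^{-2}$.*

**Theorem 2.** *Let $\mu$ be as in Theorem 1. Let $\mu^N$ be the empirical measure of the first $N$ terms of an i.i.d. sequence from $\mu$, and let $s_t^N$ be the value of $s_t$ for GBMS started at $\mu^N$. Almost surely, there are $N_0$ and numbers $\theta_N\in(0,1)$ with $\theta_N\to\theta$ such that*

$$\lim_{t\to\infty}\ \sup_{N\ge N_0}\left|\frac{s_t^N}{\sigma\theta_N^{3^t}}-1\right|=0.$$

*Hence, for $N\ge N_0$ and $\varepsilon\le1/e$, the number of iterations after which $s_t^N$ stays below $\varepsilon\sigma$ is $\log_3\log(1/\varepsilon)+O(1)$. The bound on the $O(1)$ term is random, but depends on neither $N$ nor $\varepsilon$.*

Thus the order 3 and the constant $\sigma^{-2}$ of the Gaussian case both persist. There is also a limiting principal subspace, the range of $P$, and the spread orthogonal to it becomes negligible. The diameter of a sample is at most $2\sqrt{DN}\,s_t^N$, so it falls below $\varepsilon\sigma$ within $\log_3\log(N/\varepsilon)+O(1)$ iterations.

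From now on we rescale so that $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Rate of Convergence with Light Tails

Call a family of probability measures *light* if for every $w>0$ there is $\rho_0$ such that all members $\nu$ satisfy

$$\nu(|x|>\rho)\le e^{-(\rho+w)^2/2}\qquad(\rho\ge\rho_0).$$

Call it *spread* if, for some ball $A$, the integral $\iint_{A\times A}|x-x'|^2\,d\nu\,d\nu$ is bounded away from zero over the family.

**Proposition 3.** *Every member of a light, spread family obeys (1), with its own $m,\theta,P$. The convergence $s_t/\theta^{3^t}\to1$ is uniform over the family.*

The proof shows that the mass outside a fixed ball is at most $e^{-4^t}$, whereas the variance is at least $e^{-C3^t}$. Since $4>3$, the tail is eventually negligible.

We use three facts that hold for any $\mu$. The first is the standard formula for the Jacobian:

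$$f'(x)=\operatorname{Cov}\pi_x=\tfrac12\iint(y-y')(y-y')^T\,\pi_x(dy)\,\pi_x(dy').\tag{2}$$

It gives $(f(x)-f(x'))\cdot(x-x')>0$ for distinct support points. So GBMS preserves order on the line, and it never turns a nondegenerate measure into a point mass.

The second bounds the step length by a constant $\kappa$ depending only on $D$:

$$\int e^{|f(x)-x|^2/4}\,\mu(dx)\le\kappa.\tag{3}$$

This follows from a covering argument of the kind used in kernel regression (Devroye & Wagner, 1980). By Jensen's inequality, the integrand is at most $p(x)^{-1}\int e^{-|x-y|^2/4}\mu(dy)$. On each cube $E$ of the unit grid, $p\ge e^{-D/2}\mu(E)$. The integral is therefore at most $e^{D/2}\sup_y\sum_E\sup_{x\in E}e^{-|x-y|^2/4}<\infty$. Since $u\le e^{u^2/4}$, we also get $\mathbb E|X_{t+1}-X_t|\le\kappa$.

The third is that, for $|x|\le r$ and $0\le\rho\le r$,

$$|f(x)|\le\rho+(r-\rho+1)\,\frac{\mu(|y|>\rho)}{p(x)}.\tag{4}$$

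Indeed, $|f(x)|\le\rho+\int(|y|-\rho)_+\,d\pi_x$. Now use $|y|-\rho\le r-\rho+|x-y|$ and $ue^{-u^2/2}\le1$.

*Proof of Proposition 3.* All constants below are uniform over the family.

**Absorption of the tail.** Put $T_t(\rho)=\mu_t(|x|>\rho)$ and $L_t=2(\sup\mathbb E|X_0|+\kappa t)$, where the supremum is over the family. By (3) and Markov's inequality, $T_t(L_t)\le\frac12$. Hence $p_t(x)\ge\frac12e^{-(|x|+L_t)^2/2}$. Define

$$w_t=2^{t+2}+L_t+2\kappa+2,\qquad e_t=4w_te^{-w_t}.$$

Then $w_{t+1}=2w_t-L_t-2$ and $\sum_te_t\le1$. Take $\rho_0$ from the definition of lightness with $w=w_0$, large enough that $A\subset B(0,\rho_0)$. Set $\rho_{t+1}=\rho_t+e_t$. We claim that

$$T_t(\rho)\le e^{-(\rho+w_t)^2/2}\qquad(\rho\ge\rho_t).\tag{5}$$

Assume (5) at time $t$, fix $\rho\ge\rho_t$, and let $r=\rho+w_t-L_t-1$. For $|x|\le r$ we have $T_t(\rho)/p_t(x)\le4e^{-w_t}$. By (4), $f_t$ maps $B(0,r)$ into $B(0,\rho+e_t)$. Therefore

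$$T_{t+1}(\rho+e_t)\le T_t(r)\le e^{-(\rho+2w_t-L_t-1)^2/2}\le e^{-(\rho+e_t+w_{t+1})^2/2},$$

which completes the induction.

Write $B=B(0,\rho_0+1)$, $B'=B(0,\rho_0+2)$ and $\delta_t=e^{-4^t}$. The inclusion just proved shows that $f_t(B)\subset B'$, and that trajectories starting in $A$ stay in $B$. By (5), the fourth moments of $\mu_t$ are bounded, $\mu_t(B^c)\le\delta_t^8$, and $p_t\ge c$ on $B'$.

For $t\ge1$, let $\Omega_t\subset B'$ be the convex hull of $f_{t-1}(B)$ and let $d_t$ be its diameter. Then $\mu_t(\Omega_t^c)\le\delta_{t-1}^8=\delta_t^2$. By Cauchy–Schwarz, the event $X_t\notin\Omega_t$ contributes $O(\delta_t)$ to each first or second moment below.

**Upper bound on the variance.** Let $v_t=\operatorname{tr}\Sigma_t$. The posteriors $\pi_x$, $x\in B$, all dominate a common measure $c\,\mu_t|_{\Omega_t}$, whose mass is at least $c/2$. Replacing $y$ by its projection on $\Omega_t$ changes each posterior mean by $O(\delta_t)$. Hence

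$$d_{t+1}\le(1-c/2)\,d_t+C\delta_t.$$

So $d_t$ and $v_t\le d_t^2+C\delta_t$ tend to zero uniformly.

By (2), $\|f_t'(x)\|\le\int|y-m_t|^2d\pi_x\le Cv_t$ on $B'$. Let $X_t'$ be an independent copy of the trajectory $X_t$. In $v_{t+1}=\frac12\mathbb E|f_t(X_t)-f_t(X_t')|^2$, separate the event that both points lie in $B$. We obtain

$$d_{t+1}\le Cv_t,\qquad v_{t+1}\le C_1v_t^3+C\delta_t^4.$$

For large $t$, the quantity $u_t=\max(\sqrt{2C_1}\,v_t,\delta_t)$ therefore satisfies $u_{t+1}\le u_t^3$. Since $u_t\to0$ uniformly,

$$v_t+d_t\le Ce^{-c3^t}.\tag{6}$$

**Lower bound on the variance.** Put $Z_t=(X_t-X_t')\mathbf 1\{X_0,X_0'\in A\}$ and $\Gamma_t=\mathbb EZ_tZ_t^T$. For $z\in B$, the density $d\pi_z/d\mu_t$ is bounded below on $B$. So (2) gives $f_t'(z)\succeq c\,\Gamma_t$. Integrating along the segment from $X_t'$ to $X_t$ gives $Z_{t+1}\cdot Z_t\ge c\,Z_t^T\Gamma_tZ_t$. Thus

$$(\operatorname{tr}\Gamma_{t+1}\operatorname{tr}\Gamma_t)^{1/2}\ge\mathbb E\,Z_{t+1}\cdot Z_t\ge c\operatorname{tr}(\Gamma_t^2)\ge \frac cD(\operatorname{tr}\Gamma_t)^2.$$

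Hence $\operatorname{tr}\Gamma_{t+1}\ge c(\operatorname{tr}\Gamma_t)^3$. Because the family is spread,

$$2v_t\ge\operatorname{tr}\Gamma_t\ge e^{-C3^t}.\tag{7}$$

**Exact asymptotics.** For $z\in\Omega_t$, the density $k_z=d\pi_z/d\mu_t$ is bounded everywhere and equals $1+O(d_t^2+\delta_t)$ on $\Omega_t$. By (2), $f_t'(z)=\Sigma_t+O(d_t^2v_t+\delta_t)$. Integrating along segments in $\Omega_t$ and averaging over pairs of points gives

$$\Sigma_{t+1}=\Sigma_t^3+O(d_t^2v_t^3+\delta_t).$$

By (6), (7) and $s_t^2\le v_t\le Ds_t^2$, this implies

$$\|\Sigma_{t+1}-\Sigma_t^3\|\le\eta_ts_t^6,\qquad \eta_t=Ce^{-c3^t}.\tag{8}$$

For large $t$ we thus have $\log s_{t+1}=3\log s_t+O(\eta_t)$. So $3^{-t}\log s_t$ has a finite limit $\log\theta$, and $\log s_t=3^t\log\theta+O(\eta_t)$. By (6), $\theta<1$. This proves the uniform assertion.

Let $\hat\Sigma_t=\Sigma_t/s_t^2$. By (8), $\hat\Sigma_{t+1}=\hat\Sigma_t^3+O(\eta_t)$. Its $j$th largest eigenvalue $\alpha_t\in[0,1]$ therefore satisfies $\alpha_{t+1}=\alpha_t^3+O(\eta_t)$. If $\liminf\alpha_t<\beta<1$, the sequence eventually stays in $[0,\beta]$ and then tends to 0. So every eigenvalue tends to 0 or 1.

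Let $P_t$ be the spectral projection of $\hat\Sigma_t$ for the eigenvalues above $\frac12$. For large $t$, it is also that of $\hat\Sigma_t^3$. This projection is a Lipschitz function of a symmetric matrix whose spectrum avoids $(\frac14,\frac34)$, so $\|P_{t+1}-P_t\|\le C\eta_t$. Hence $P_t$ and $\hat\Sigma_t$ converge to the same nonzero projection $P$.

Finally, for $x\in\Omega_t$,

$$f_t(x)-m_t=\int(y-m_t)(k_x(y)-1)\,\mu_t(dy)=O(d_t^2s_t+\delta_t).$$

So $|m_{t+1}-m_t|=o(s_t)$. Summing over all later times proves the second part of (1). ∎

## 3. Reduction to Light Tails

We show that, almost surely, a fixed number of iterations makes the family $\mathcal F=\{\mu,\mu^1,\mu^2,\dots\}$ light. The estimates in this section are uniform over $\nu\in\mathcal F$.

**Under (K), one iteration suffices.** If $\mu$ has bounded support, so do all iterates, uniformly, and there is nothing to prove. Assume the support is unbounded. The function $e^{|x|^2/2-b|x|}$ is $\mu$-integrable for large $b$. By the strong law and Markov's inequality, after increasing $b$ again,

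$$\nu(|x|>\rho)\le e^{-(\rho-b)^2/2}\qquad(\nu\in\mathcal F,\ \rho\text{ large}).$$

Fix $k>b+1$. The limits of $x/|x|$ as $x\to\infty$ in $\operatorname{supp}\mu$ form a compact set. For each such direction $e$, some support point $y$ has $e\cdot y>k+3$. By compactness, there are finitely many support points $y_j$ such that every sufficiently distant $x\in\operatorname{supp}\mu$ has $x\cdot y_j\ge(k+2)|x|$ for some $j$.

Apart from finitely many empirical measures, all $\nu\in\mathcal F$ give mass at least $c$ to each $B(y_j,1)$. For these $\nu$ and all distant $x\in\operatorname{supp}\mu$,

$$p(x)\ge c\,e^{-|x|^2/2+(k+1)|x|}\ge e^{-(|x|-k)^2/2}.$$

Also, $p$ is uniformly bounded below on bounded sets. Take $\rho$ large and $r=\rho+k-b-1$. Then $p(x)\ge e^{-(\rho-b-1)^2/2}$ at all support points with $|x|\le r$, and (4) gives $|f(x)|\le\rho+1$ there. Hence

$$\nu_1(|x|>\rho+1)\le\nu(|x|>r)\le e^{-(\rho+k-2b-1)^2/2}.$$

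The finitely many exceptions have bounded support, so they satisfy this too for large $\rho$. Since $k$ is arbitrary, $\{\nu_1:\nu\in\mathcal F\}$ is light.

**Under (G), the tail follows the Gaussian recursion.** Define $A_0=\mathbf I$ and

$$S_t=A_t^2S,\qquad J_t=S_t(\mathbf I+S_t)^{-1},\qquad A_{t+1}=A_tJ_t.$$

These matrices are positive definite and commute. They satisfy $S_{t+1}=S_t^3(\mathbf I+S_t)^{-2}$, which is the recursion of Carreira-Perpiñán (2006), so $S_t\to0$. We claim that for every $t$ and $\delta>0$ there is $C$ with

$$|F_t^\nu(x)-A_tx|\le\delta|x|+C\qquad(\nu\in\mathcal F,\ x\in\operatorname{supp}\nu).\tag{9}$$

Two mass estimates are needed. First, the strong law gives, for all rational $\eta\in(0,1)$,

$$\sup_{\nu\in\mathcal F}\int e^{(1-\eta)Q}\,d\nu<\infty.\tag{10}$$

Second, for $J=J_t$, small rational $\eta$, and all sufficiently distant $x\in\operatorname{supp}\nu$,

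$$\nu\big(B(Jx,2\eta|Jx|)\big)\ge e^{-(1+2\eta)Q(Jx)}.\tag{11}$$

To prove (11), let $y\in\mathbb Z^D$ be nearest to $Jx$. For large $|x|$, the ball $E=B(y,\eta|y|)$ lies in the ball of (11), and (G) gives $\mu(E)\ge2e^{-(1+2\eta)Q(Jx)}$. This settles the case $\nu=\mu$.

If $x\in\operatorname{supp}\mu^N$, then (10) forces $e^{(1-\eta)Q(x)}\le CN$. So $N$ is large and $|y|\le\log N$. Since $Q(Jx)\le\|J\|^2Q(x)$ and $\|J\|<1$, for small $\eta$ we also get $\mu(E)\ge N^{-\gamma}$ with a fixed rational $\gamma<1$. By Chernoff's bound, the probability that some such ball has $\mu^N(E)<\mu(E)/2$ is at most $(2\log N+1)^De^{-N^{1-\gamma}/8}$. The Borel–Cantelli lemma now gives (11).

We prove (9) by induction, the case $t=0$ being trivial. Fix $\delta$, and use (9) at time $t$ with a small $\eta$ in place of $\delta$. The point $F_{t+1}(x)$ is the $\nu$-average of $F_t(y)$ with weights $W(y)=e^{-|F_t(x)-F_t(y)|^2/2}$. For large $|x|$,

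$$\log W(y)=-\tfrac12|A_t(x-y)|^2+O(\eta)(|x|^2+|y|^2).$$

The quadratic $\Phi(y)=Q(y)+\frac12|A_t(x-y)|^2$ is minimised at $Jx$, and $\Phi(y)\ge\Phi(Jx)+c|y-Jx|^2$. By (11),

$$\int W\,d\nu\ge\exp\big(-\Phi(Jx)-O(\eta)|x|^2\big).$$

In the other direction, for small $\eta$,

$$W(y)\le e^{(1-\eta)Q(y)}\exp\big(-\Phi(Jx)+O(\eta)|x|^2-\tfrac c2|y-Jx|^2\big).$$

Choose $\eta$ much smaller than $\delta^2$. By (10) and the linear growth of $F_t$, the region $|y-Jx|>\delta|x|$ contributes $o(1)$ to the weighted average of $|F_t(y)-A_tJx|$ as $|x|\to\infty$. On the remaining region, this quantity is $O(\delta)|x|$. Since $\delta$ is arbitrary, (9) follows at time $t+1$ for large $|x|$.

For bounded $x$, both $F_t(x)$ and $1/p_t(F_t(x))$ are uniformly bounded, by (9) at time $t$ and the tightness of $\mathcal F$. The inequality $|f_t(z)-z|\le1/p_t(z)$ then bounds $F_{t+1}(x)$. This proves (9).

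Now choose $t$ with $\|S_t\|\le\frac18$. Then $|A_tx|^2\le Q(x)/4$, and (9) with small $\delta$ gives $|F_t^\nu(x)|^2\le\frac34Q(x)+C$. By (10), $\sup_\nu\int e^{|x|^2}d\nu_t<\infty$. So $\{\nu_t:\nu\in\mathcal F\}$ is light.

*Proof of Theorems 1 and 2.* Let $t_0$ be a time at which the family is light. By (2), $\mu_{t_0}$ is not a point mass. Proposition 3 gives Theorem 1, since shifting time only replaces $\theta$ by a power of $\theta$.

If measures converge weakly, their mean-shift maps converge locally uniformly, because the integrands defining them are bounded and locally equicontinuous. Their images then converge weakly too. Thus, almost surely, $\mu_t^N\to\mu_t$ weakly for every $t$. In particular, the family at time $t_0$ is spread once finitely many $N$ are discarded, and Proposition 3 gives the uniform limit in Theorem 2.

For fixed $t\ge t_0$, bounded fourth moments give $s_t^N\to s_t$. Since $3^{-t}\log s_t^N\to\log\theta_N$ uniformly in $N$, it follows that $\theta_N\to\theta$. The $\theta_N$ therefore lie in a compact subset of $(0,1)$, which gives the iteration count. ∎

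## 4. Sharpness of the Tail Bound

Convergence of any order greater than one implies

$$s_t\le C\exp(-q^t)\quad\text{for some }q>1\text{ and all large }t.\tag{12}$$

We show that (12) can fail just outside (K), and that it always fails for substantially heavier tails.

**Theorem 4.** *(a) For every function $\omega(R)\to\infty$, there is a distribution on the line with $\mu(|x|>R)\le e^{-R^2/2+\omega(R)R}$ for all large $R$, such that $s_t\ge e^{-(\log t)^2}$ for infinitely many $t$.*

*(b) In any dimension, (12) implies $\mu(|x|>R)\le\exp(-cR^2/\log^2R)$ for all large $R$.*

*Proof.* (a) We may assume that $\omega$ is nondecreasing. Take a rapidly increasing sequence $0=R_0<R_1<\cdots$ and put $g_k=R_k-R_{k-1}-2$. Give mass $a_k=e^{-(g_k-1)^2/2}$ to $R_k$ for $k\ge1$, and the remaining mass $a_0$ to the origin. For $R_{k-1}\le R<R_k$,

$$\mu(|x|>R)\le2a_k\le2e^{-R_k^2/2+(R_{k-1}+3)R_k}.$$

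Choose $R_k$ so large that $2a_k\le e^{-R_k^2/8}$ and $\omega(R_k/2)\ge2(R_{k-1}+4)$. These conditions give the required tail bound for $R\le R_k/2$ and for $R\ge R_k/2$, respectively.

The atoms keep their order. While atoms $k-1$ and $k$ are at least $g_k$ apart, each moves towards the other by at most

$$g_ke^{-g_k^2/2}/a_k=g_ke^{1/2-g_k}$$

per iteration. They therefore remain at least $g_k$ apart up to time $t=\lfloor e^{g_k-1/2}/g_k\rfloor$. At that time $s_t^2\ge a_{k-1}a_kg_k^2\ge e^{-g_k^2}$, and $g_k\sim\log t$.

(b) By (12) and (3), $\mathbb E|X_0|<\infty$. Put $t=\lceil2\log R/\log q\rceil$. For large $R$, we have $|m_t|\le\mathbb E|X_0|+\kappa t\le R/4$. By (3) and Chebyshev's inequality,

$$\mu(|x|>R)\le\Pr(|X_t-X_0|>R/2)+\Pr(|X_t-m_t|>R/4)\le\kappa t\,e^{-R^2/16t^2}+Ce^{-R^2}.\qquad∎$$

Part (a) rules out even linear convergence. Together with Theorem 1, part (b) settles the densities proportional to $e^{-|x|^\alpha}$. In every dimension and at every bandwidth, their convergence is cubic if $\alpha\ge2$, and has no order greater than one if $0<\alpha<2$.

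## 5. A Slow Log-Concave Cluster

One might expect (12) for any cluster whose log-density has curvature between those of two Gaussians. We show that this is false.

**Theorem 5.** *There are $a>0$ and an even density proportional to $e^{-V}$ on the line, with $V'$ Lipschitz and $a\le V''\le\frac13$ almost everywhere, such that GBMS with $\sigma=1$ has $s_t\ge e^{-Ct^4}$ for infinitely many $t$.*

The proof uses an abrupt drop in curvature to split the tail within three iterations. The outer piece then takes a long time to return.

*Proof.* Let $R_k=2^{4^k}$ for $k\ge1$. Let $V$ be even, with $V(0)=V'(0)=0$. On the positive axis, put $V''=\frac13$ on the intervals $[\sqrt{R_k},3R_k]$ and $V''=a$ elsewhere. Write $R=R_k$. As $k\to\infty$ and $a\to0$, locally uniformly in $x$,

$$\frac{V(Rx)}{R^2}\to U(x)=\begin{cases}x^2/6,&|x|\le3,\\ |x|-3/2,&|x|\ge3.\end{cases}$$

We fix a small $\epsilon>0$, then a sufficiently small $a$, and then consider all large $k$.

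**The first two iterations.** We use Laplace's method in the following form. Suppose that in the limit above $F_t(Rx)/R\to G_t(x)$ at continuity points, where $G_t$ is odd, strictly increasing and unbounded. Let $U_t=U\circ G_t^{-1}$, which is constant across each gap in the range of $G_t$.

The $\mu_t$-mass of a rescaled interval $RE$ is at most $\exp(-R^2(\inf_EU_t-o(1)))$. The matching lower bound holds near each point in the closure of the range of $G_t$. Suppose the minimisers of

$$c_z(y)=U_t(y)+\tfrac12(z-y)^2$$

lie in that closure. Then, after rescaling by $R$, the posterior at $Rz$ puts all but $e^{-cR^2}$ of its mass within $\epsilon$ of them. The remainder also contributes exponentially little to the mean. If finitely many continuous branches contain the minimisers, concentration near those branches is uniform on compact $z$-intervals.

By symmetry we consider nonnegative arguments. For $t=0$, minimisation gives $G_1(x)=3x/4$ for $x\le4$ and $G_1(x)=x-1$ beyond. Thus $U_1(y)=U(4y/3)$ for $y\le3$ and $U_1(y)=y-\frac12$ beyond.

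For $t=1$, the minimiser is $27z/43$ up to $z=43/12$, then $z-4/3$ up to $z=25/6$, and then $z-1$. With $\lambda=172/81$ and $y_*=19/6$, we obtain:

| $x$ | $y=G_2(x)$ | range of $y$ | $U_2(y)$ |
|---|---|---|---|
| $[0,4]$ | $x/\lambda$ | $[0,81/43]$ | $U(\lambda y)$ |
| $[4,55/12]$ | $27(x-1)/43$ | $[81/43,9/4]$ | $43y/27-1/2$ |
| $[55/12,31/6)$ | $x-7/3$ | $[9/4,17/6)$ | $y+5/6$ |
| $31/6$ | jump | $[17/6,y_*]$ | $11/3$ |
| $(31/6,\infty)$ | $x-2$ | $(y_*,\infty)$ | $y+1/2$ |

**The third iteration.** The function $U(\lambda y)+\frac12(z-y)^2$ is minimised at

$$\ell(z)=\max\{z/(1+\lambda^2/3),\ z-\lambda\}.$$

At $z=3.6$ its minimum lies in $(3.88,3.90)$ and is attained at $\ell(3.6)<1.48$. On the second and third rows of the table, $c_{3.6}$ exceeds $3.96$ and $3.93$, respectively. Minimisers are nondecreasing in $z$. So, for $0\le z\le3.6$, the only minimiser of $c_z$ over $y\le17/6$ is $\ell(z)$.

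For $y\ge17/6$ we have $c_z(y)\ge11/3$, whereas $c_z(\ell(z))<3.48$ if $z\le3.4$. For $3.4\le z\le3.6$, the only minimiser over $y\ge17/6$ is $y_*$, and $c_{3.6}(y_*)<3.77$. Hence on $[0,3.6]$ the global minimisers belong to $\{\ell(z),y_*\}$. The first wins for $z\le3.4$, and the second wins at $z=3.6$.

For the posterior at an unscaled point $z$, let $\Lambda(z)$ be the log-odds of $[2R,\infty)$ against its complement. Its derivative is the difference of the two conditional means, so it is increasing. There are thus $z_-<z_+$ in $(3.4R,3.6R)$ with $\Lambda(z_\pm)=\pm R$.

Between these points, both half-lines have probability at least $e^{-R}/2$. Their conditional means are therefore within $2\epsilon R$ of $y_*R$ and $R\ell(z/R)$, so $\Lambda'\ge R$. It follows that $z_+-z_-\le2$. Moreover,

$$f_2(z)\ge(y_*-2\epsilon)R\quad(z\ge z_+),\qquad f_2(z)\le R\ell(z/R)+2\epsilon R\quad(0\le z\le z_-).\tag{13}$$

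Let $x_\pm=F_2^{-1}(z_\pm)$, which lie in $[5.3R,(5.6+\epsilon)R]$. We check that these points are also a bounded distance apart. The function $V$ is exactly quadratic on $[3R,R^2]$. Compare $\mu$ with the Gaussian obtained by extending that quadratic to the line. For $x\in[4.2R,5.7R]$, both posteriors have all but exponentially small mass in $(3R,6R)$, and they are proportional there. So on $[4.2R,5.7R]$, the map $F_1$ is affine up to $O(e^{-cR^2})$, with slope $1/(1+a)$.

For $x\in[5.3R,5.7R]$, the posterior in the second iteration concentrates on points that started in $[4.2R,4.8R]$. The same comparison shows that $F_2$ is affine on $[5.3R,5.7R]$ up to $O(e^{-cR^2})$, with slope $1+O(a)$. Thus $x_+-x_-\le3$.

Put $M=\mu([x_+,\infty))$. Since $U(5.6)=4.1$ and $V'\le2R$ on $[0,6R]$,

$$M\ge e^{-(4.1+2\epsilon)R^2},\qquad\mu([x_-,\infty))\le e^{9R}M.\tag{14}$$

Both $\ell(z)/z$ and $G_2(x)/x$ are nondecreasing. So $\ell(G_2(x))\le1.48x/5.6\le4x/15$ on $[0,5.6]$. Write $H_t(y)=\mu_t((y,\infty))$. By (13) and (14), for $y\le1.6$,

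$$H_3(Ry)\le e^{9R}M+\exp\big(-R^2[U(15y_+/4)-O(\epsilon)]\big),\tag{15}$$

where $y_+=\max(y,0)$. The second term can be omitted for $y\ge1.5$. Direct minimisation gives

$$\min_y\Big\{U(15y_+/4)+\tfrac12(y_*-y)^2\Big\}=\frac{361}{72}\cdot\frac{75}{91}>4.13.\tag{16}$$

This exceeds the exponent $4.1$ in (14), so the inner mass attracts the outer piece very weakly.

**The outer piece moves slowly.** For any probability measure $\nu$ on the line with mean-shift map $f$, any $y$ and any $h\ge2$,

$$\nu\{x\ge y:f(x)<y-h\}\le3\int_{u<y-h/2}(y-u)\,e^{-(y-u)^2/2}\,\nu(du).\tag{17}$$

Indeed, on the set at the left, Jensen's inequality gives $\int(y-h/2-u)_+\,\pi_x(du)\ge1$. Integrate this over $x\ge y$. Covering by unit intervals as in (3) gives, for $u<y$,

$$\int_{x\ge y}\frac{e^{-(x-u)^2/2}}{p(x)}\,\nu(dx)\le e^{1/2}\sum_{i\ge0}e^{-(y+i-u)^2/2}\le3e^{-(y-u)^2/2},$$

which proves (17).

Take $h=10\sqrt R$ and $n=\lfloor\epsilon R/h\rfloor$. The mirror image of (17) gives $H_{t+1}(y+h)\le2H_t(y)$. Hence

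$$H_{3+j}(y)\le e^RH_3(y-\epsilon R)\qquad(0\le j\le n).\tag{18}$$

Let $y_j=(y_*-2\epsilon)R-jh$ and $M_j=\mu_{3+j}([y_j,\infty))$. By (13), $M_0\ge M$. We bound $M_j-M_{j+1}$ by (17) at $y=y_j$, splitting the integral at $1.6R$.

- By (15) and (18), the region $u>1.6R$ contributes at most $2he^{-h^2/8}e^{10R}M=2he^{-5R/2}M$.
- Split the rest into $(-\infty,0]$ and $O(R)$ intervals of length at most one. By (15), (16) and (18), these contribute at most $e^{O(R)}\big(Me^{-R^2}+e^{-(4.13-O(\epsilon))R^2}\big)$. For small $\epsilon$, this is at most $e^{-cR^2}M$ by (14).

Thus $M_{j+1}\ge M_j-e^{-R}M$, and so $M_n\ge M/2$. All iterates have mean zero. At $t=n+3\ge\epsilon\sqrt R/10$ we therefore have

$$s_t^2\ge R^2M/2\ge e^{-5R^2}\ge e^{-Ct^4}.$$

This holds for every large $k$. ∎

## 6. Discussion

The closest results are the Gaussian calculation of Carreira-Perpiñán (2006; 2008) and the finite-dataset theorem of Yamasaki and Tanaka (2024), which covers many more kernels than we do. For the Gaussian kernel, Theorem 1 contains both the Gaussian and the finite case, and Theorem 2 makes the rate uniform as a sample grows towards its population.

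Chen (2015) studied consistency for Gaussian samples. Chen et al. (2016) obtained large-sample limits on the line for a fixed number of iterations. In the related setting of self-attention, Dong et al. (2021) proved a cubic upper bound near collapse, and Cole et al. (2026) showed that attention layers preserve sub-Gaussianity. Noncompact laws, including examples made of separated groups of mass, also appear in recent work on mean-field limits of attention (arXiv:2612.16942).

Our theorems describe the final collapse of the whole dataset. Their constants depend on $\mu$, $\sigma$ and $D$. For a well-separated mixture, these constants absorb the long period in which the clusters drift together, so they can be very large.

Conditions (K) and (G) are sufficient. We do not characterise every individual distribution that obeys (1). In particular, a finite Gaussian mixture with no dominating covariance satisfies (K) when $\sigma$ is at least the largest standard deviation of its components, but we leave smaller bandwidths open for such mixtures.

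## 7. Conclusion

The cubic order of GBMS, its asymptotic constant and the survival of a principal subspace extend well beyond Gaussian clusters. They hold for every nondegenerate distribution satisfying the sharp tail bound (K), and at every bandwidth under the Gaussian tail condition (G). Under either condition, samples almost surely attain the rate uniformly in their size. Strong log-concavity alone does not guarantee any order of convergence above one.
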